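\documentclass[a4paper,12pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{\bf Smallest Gaps and Optimal Level Repulsion for Complex Non-Hermitian Random Matrices With Bounded Entry Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider $n\times n$ matrices $A_n+X_n/\sqrt n$, where $X_n$ has independent complex entries with uniformly bounded densities and moments, and $A_n$ is deterministic with $\operatorname{tr}A_nA_n^*=\mathcal O(n)$. On compact sets and for large $n$, every correlation function of the eigenvalues obeys, up to a constant, the same upper bound as in the Ginibre ensemble. This gives the optimal Wegner estimate, and repulsion of $k$ eigenvalues with the optimal exponent $k(k+1)$, at arbitrarily small scales. In a large fixed disk, the smallest gap is at most $xn^{-3/4}$ with probability comparable to $x^4$, for all $0<x\le1$. If such an ensemble satisfies bulk universality in the weak sense, then it does so pointwise and its smallest gaps have a Poisson limit. If instead $X_n$ has a density $e^{-\Phi}$ and the complex Hessian of $\Phi$ is bounded above, the upper bounds hold for every $A_n$, without independence or moments.
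\end{abstract}

\section{Introduction}
The purpose of this paper is to find how close the eigenvalues of a non-Hermitian random matrix can come to each other when its entries are not Gaussian. We ask two questions. Is the density of eigenvalues bounded below the scale of the typical spacing, and do the eigenvalues repel there as strongly as in the Ginibre ensemble? If so, what follows for the smallest gaps?

At the scale of the typical spacing much is known. Tao and Vu \cite{TV} proved that the local statistics agree with those of the Ginibre ensemble when four moments match, and Maltsev and Osman \cite{MO} removed this condition for complex i.i.d.\ entries. Unless the entries have a Gaussian component, these are statements of weak convergence, and they do not control smaller scales. For Wigner matrices with smooth entry distributions, Erd\H os, Schlein and Yau \cite{ESY} supplied this control. They proved a \emph{Wegner estimate}, that is, a bound on the density of eigenvalues, together with optimal level repulsion. The closest non-Hermitian result is due to Erd\H os and Ji \cite{EJ}. They take a bounded matrix plus complex i.i.d.\ noise with bounded density and finite moments, and show that a disk $I$ in the bulk contains on average at most $n^{o(1)}(n|I|)^{1-o(1)}$ eigenvalues. Because of the two losses, this does not imply that the density is bounded.

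The study of the smallest gaps goes back to Vinson \cite{Vi}, Soshnikov \cite{So} and Ben Arous and Bourgade \cite{BB}, and Bourgade \cite{Bo} treated smooth Wigner matrices. Shi and Jiang \cite{SJ} found the scale $n^{-3/4}$ and a Poisson limit for the complex Ginibre ensemble. Their theorem covers the whole plane, thanks to a bound on the two-point function that stays uniform across the edge. It was extended to the non-real bulk eigenvalues of real Gaussian matrices in \cite{LM} and to random normal matrices in \cite{Ch}. These three papers rely on a correlation kernel. For general entries or a general mean, polynomial lower bounds on the smallest gap were obtained in \cite{Ge,BGKS1,BGKS2,JSS}, partly for use in numerical linear algebra. They do not reach the scale $n^{-3/4}$. Here we prove the uniform bound of Shi and Jiang, for correlation functions of every order, under assumptions weaker than those of \cite{EJ} in the complex case.

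There are two obstacles. The first is the roughness of the entries. In the Schur form one can move a single eigenvalue while the others stay fixed, and the Vandermonde factor then exhibits the repulsion. But this move changes all $n^2$ entries, and for entries uniform on a disk it leaves the support of the distribution almost at once. We therefore condition on the invariant subspace of $k$ eigenvalues. The rows are then independent, except for a weight which in each row is the squared modulus of a polynomial of degree $k$. Against such weights, a row cannot be distinguished from a row with a Gaussian component.

The second obstacle is that this argument only compares small scales with the scale of the typical spacing. At that scale we need a bound with no loss, whereas local laws lose a factor $n^{o(1)}$ and need more structure than we assume. We obtain it from the repulsion itself. A crowded disk must contain many tight clusters, and the repulsion makes these too rare. No local law or singular value estimate for the matrix enters the proof of our bounds.

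Subsections 1.1 to 1.3 contain the results for three classes of ensembles. Section 2 describes the method, Sections 3 to 5 give the proofs for the three classes, and Section 6 lists what remains open.

\subsection{Ensembles With Bounded Densities}
Let $M_n=A_n+X_n/\sqrt n$, where $A_n\in\C^{n\times n}$ is deterministic. Suppose that the entries $x_{ij}$ of $X_n$ are independent, with densities $f_{ij}$ on $\C$, and that
\begin{equation}\label{H}
f_{ij}\le K,\qquad \E|x_{ij}|^p\le K_p\ \text{ for all }p\ge1,\qquad \operatorname{tr}A_nA_n^*\le Kn,
\end{equation}
where $K$ and $K_p$ do not depend on $n$. The entries need not be centered or identically distributed, and the densities need only be measurable.

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $M_n$. We write $\rho_k$ for the $k$-point correlation function of the \emph{rescaled} eigenvalues $\zeta_i=\sqrt n\lambda_i$. Thus the expected sum of $g(\zeta_{i_1},\dots,\zeta_{i_k})$ over distinct indices is $\int g\rho_k$. The disk with center $z$ and radius $r$ is $\D(z,r)$, and $|I|$ is the area of $I$.

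\begin{theorem}\label{thm1}
Assume \eqref{H}. For every $k\ge1$ and $R>0$ there are $C$ and $n_0$, depending only on $k$, $R$ and the constants in \eqref{H}, such that for $n\ge n_0$ and almost all $z_1,\dots,z_k\in\D(0,R\sqrt n)$,
\[
\rho_k(z_1,\dots,z_k)\le C\prod_{i<j}\min\{1,|z_i-z_j|^2\}.
\]
\end{theorem}

Integrating this bound gives the following corollary.

\begin{corollary}\label{cor1}
Assume \eqref{H} and fix $k$ and $R$. For large $n$, all Borel sets $I\subset\D(0,R)$, all $|u|\le R$ and all $0<r\le1$,
\[
\E\,\#\{i:\lambda_i\in I\}\le Cn|I|,\qquad
\Pb\Bigl(\#\{i:|\lambda_i-u|\le r/\sqrt n\}\ge k\Bigr)\le Cr^{k(k+1)}.
\]
\end{corollary}

\begin{remark}
The Ginibre ensemble attains both bounds up to constants. The first bound removes both losses in the complex Wegner estimate of \cite{EJ}, as well as its restriction to the bulk. Edges and outliers inside $\D(0,R)$ are included.
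\end{remark}

We now turn to the gaps. Given $R$, let $t_1^{(n)}\le t_2^{(n)}\le\cdots$ be the distances $|\lambda_i-\lambda_j|$, $i<j$, over the pairs whose midpoint lies in $\D(0,R)$. We put $t_k^{(n)}=\infty$ if there are fewer than $k$ such pairs. The next theorem shows that the two-point bound is sharp for \emph{every} ensemble in the class.

\begin{theorem}\label{thm2}
Assume \eqref{H} and let $R\ge6\sqrt{K+K_2}$. There are $c,C>0$ and $n_0$ such that
\[
cx^4\le\Pb\bigl(n^{3/4}t_1^{(n)}\le x\bigr)\le Cx^4\qquad\text{for all }n\ge n_0\text{ and }0<x\le1.
\]
\end{theorem}

\subsection{Ensembles With Ginibre Bulk Statistics}
The Ginibre process of intensity $\alpha>0$ has correlation functions
\[
\rho_k^{[\alpha]}(z)=\alpha^k\det\Bigl(e^{\pi\alpha(z_i\bar z_j-|z_i|^2/2-|z_j|^2/2)}\Bigr)_{i,j=1}^k.
\]
We say that \emph{weak bulk universality} holds with a probability density $\varphi$ on $\C$ if, for almost every $u$ with $\varphi(u)>0$ and every $k$,
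\begin{equation}\label{U}
\rho_k(\sqrt nu+z_1,\dots,\sqrt nu+z_k)\longrightarrow\rho_k^{[\varphi(u)]}(z)
\end{equation}
when tested against functions in $C_c^\infty(\C^k)$.

\begin{theorem}\label{thm3}
Assume \eqref{H} and weak bulk universality.
\begin{enumerate}
\item At every $u$ where \eqref{U} holds, it holds in $L^\infty$ on compact sets, even after both sides are divided by $\prod_{i<j}|z_i-z_j|^2$.
\item For every $R$, the points $n^{3/4}t_k^{(n)}$, $k\ge1$, converge weakly to a Poisson process on $[0,\infty)$ with intensity $\theta x^3dx$, where $\theta=\pi^2\int_{\D(0,R)}\varphi^3$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor2}
Let $A_n=0$, and let the real and imaginary parts of the $x_{ij}$ be i.i.d.\ with a fixed law having mean $0$, variance $1/2$, bounded density and finite moments of all orders. Then part 1 of Theorem \ref{thm3} holds for every $|u|<1$, with $\varphi(u)=1/\pi$. Moreover, the $k$-th smallest of all the distances $|\lambda_i-\lambda_j|$, $i<j$, multiplied by $4^{-1/4}n^{3/4}$, converges in distribution to the law with density $\frac{4}{(k-1)!}x^{4k-1}e^{-x^4}$.
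\end{corollary}

\begin{remark}
The constant $\theta$ has the same form as the one found in \cite{Ch} for random normal matrices. The factor $4^{-1/4}$ agrees with the intensity in Theorem 1.1 of \cite{SJ}, although Corollary 1.1 there prints $(\pi/4)^{1/4}$.
\end{remark}

\subsection{Ensembles With a Smooth Density}
The constants above depend on the size of $A_n$ relative to the noise. For smooth noise this dependence disappears. In this subsection we drop \eqref{H} and the independence of the entries. Suppose instead that $X_n$ has a density $e^{-\Phi}$ on $\C^{n\times n}$, with $\Phi$ of class $C^2$, and that for some $L>0$
\begin{equation}\label{S}
X\longmapsto L\operatorname{tr}XX^*-\Phi(X)\quad\text{is plurisubharmonic.}
\end{equation}
For example, independent entries with density proportional to $(1+|x|^2)^{-L}$, $L>1$, satisfy \eqref{S}.

\begin{theorem}\label{thm4}
Assume \eqref{S}. For every $n$ and every $A_n\in\C^{n\times n}$,
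\[
\rho_k(z)\le C_kL^k\prod_{i<j}\min\{1,L|z_i-z_j|^2\}\quad\text{almost everywhere on }\C^k,
\]
and for all $x>0$,
\[
\Pb\Bigl(n^{3/4}\min_{i\ne j}|\lambda_i-\lambda_j|\le x\Bigr)\le CL^2x^4.
\]
Here $C_k$ depends only on $k$, and $C$ is an absolute constant.
\end{theorem}

Multiplying the noise by $\sigma$ replaces $L$ by $L/\sigma^2$. Smooth noise of size $\sigma$ therefore separates the eigenvalues of any matrix by at least the order $\sigma n^{-3/4}$, which is the order found in \cite{SJ} for $A_n=0$.

\section{Outline of the Proof}
We work with $Y=\sqrt nM_n$, whose eigenvalues are the $\zeta_i$. Put
\[
\Omega_R=\D(0,R\sqrt n),\qquad \Delta(z)=\prod_{i<j}(z_i-z_j),\qquad \omega(z)=\prod_{i<j}\min\{1,|z_i-z_j|^2\}.
\]
For $\kappa>0$, let $\mathcal H_k(\kappa)$ be the class of functions
\begin{equation}\label{class}
H(z)=\int\prod_{l=1}^k|q(z_l)|^2e^{-|z_l-b_l|^2/\kappa^2}\,\nu(dq,db),
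\end{equation}
where $\nu$ is a positive measure on pairs consisting of a polynomial $q$ and a vector $b\in\C^k$. Theorems \ref{thm1} to \ref{thm3} all come from the following description of $\rho_k$.

\begin{proposition}\label{main}
Assume \eqref{H} and fix $k$ and $R$. There are $\kappa,C>0$ such that for all large $n$ some $H\in\mathcal H_k(\kappa)$ satisfies
\begin{align}
H(z)\prod_{i<j}(1+|z_i-z_j|^2)&\le C&&\text{on }\Omega_R^k,\label{m1}\\
\bigl|\rho_k-|\Delta|^2H\bigr|&\le C\omega/n&&\text{almost everywhere on }\Omega_R^k.\label{m2}
\end{align}
\end{proposition}

To prove it, we write $\rho_k$ as an integral over orthonormal bases of $k$-dimensional invariant subspaces. Subspaces that contain a vector with too many small coordinates contribute an exponentially small amount (Lemma \ref{bad}). For each of the other subspaces we replace most entries by variables that have the same first moments and a Gaussian component (Lemma \ref{match}). A local limit theorem shows that this changes each row integral by a very small additive error (Lemma \ref{row}).

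We need a relative error, because $n$ rows are involved. For this reason we first add to the law of each row a small multiple of a heavy-tailed law, which absorbs the additive error. The Gaussian component then produces a function in $\mathcal H_k(\kappa)$ (Lemma \ref{gauss}). Such functions obey a sub-mean inequality (Lemma \ref{submean}), and a counting argument turns this into an absolute bound (Lemma \ref{crowd}).

Several ingredients are borrowed. Partial Schur decompositions were used to compute eigenvalue densities in \cite{EKS,MO}. The splitting of subspaces is modelled on the compressible and incompressible vectors of \cite{RV1}. Matching moments with a Gaussian-divisible law is familiar from universality proofs, see \cite{TV,MO}. Sub-mean inequalities were used to separate the particles of Coulomb gases in \cite{Am,Th}. The Poisson limit is obtained from factorial moments, as in \cite{BB,SJ}.

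\section{Proofs for the Bounded Density Case}
In this section we prove Proposition \ref{main} and Theorems \ref{thm1} and \ref{thm2}. We take $n$ large, and the positive constants $c,C$ never depend on $n$.

Elements of $\C^n$ are row vectors. A \emph{frame} is an $n\times k$ matrix $V$ with $V^*V=I$. Its rows are $V_j$, and $dV$ is the uniform probability measure on frames. We let $W$ be an $n\times(n-k)$ matrix such that $(V\ W)$ is unitary. The next formula is Corollary 4.2 of \cite{MO}, with the integrals over spheres combined into $dV$.

\begin{proposition}\label{schur}
If $Y$ has a density $p$ on $\C^{n\times n}$, then for almost every $z\in\C^k$,
\begin{equation}\label{KR}
\rho_k(z)=c_{n,k}|\Delta(z)|^2\int dV\int dT\int_{YV=V(Z+T)}p(Y)\prod_{l=1}^k|\det(W^*YW-z_l)|^2\,dY.
\end{equation}
Here $Z=\operatorname{diag}(z_1,\dots,z_k)$, the matrix $T$ ranges over strictly upper triangular $k\times k$ matrices, $dT$ and $dY$ are Euclidean volumes, and $c_{n,k}=\prod_{l=1}^k\pi^{n-l}/(n-l)!$.
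\end{proposition}

We start with two elementary lemmas, which will be used again in Section 5. Write $\D^k(z)=\prod_l\D(z_l,1)$, and let $N(w)$ be the number of points $\zeta_i$ in $\D(w,1)$.

\begin{lemma}\label{submean}
(Sub-mean inequality) Let $F\ge0$ be such that $\log F(z)+L|z|^2$ is plurisubharmonic on $\C^k$. Then for every $z$,
\[
F(z)\prod_{i<j}(1+|z_i-z_j|^2)\le C(k,L)\int_{\D^k(z)}|\Delta|^2F.
\]
The same holds for positive mixtures of such functions, in particular on $\mathcal H_k(\kappa)$ with $L=\kappa^{-2}$.
\end{lemma}

\begin{proof}
The average of $\log F$ over $\D^k(z)$ is at least $\log F(z)-kL/2$. The average of $\log|w_i-w_j|^2$ over $w\in\D^k(z)$ is at least $\log|z_i-z_j|^2$, by subharmonicity. It is also at least $-1$, because the average of $\log|w|^2$ over any unit disk is at least $-1$. Hence it is at least $\log((1+|z_i-z_j|^2)/4)$. Add these inequalities and apply Jensen's inequality. The resulting bound is linear in $F$, so it passes to mixtures.
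\end{proof}

\begin{lemma}\label{crowd}
(No overcrowding) Let $k\ge2$, and consider $n$ points distributed according to a positive measure of mass at most $3$. Suppose that
\begin{equation}\label{self}
\rho_k(z)\le C_0\,\omega(z)\Bigl(1+\int_{\D^k(z)}\rho_k\Bigr)
\end{equation}
for almost every $z$ with $\max_l|z_l|\le s_0+2\lceil k\log_2n\rceil$. Then $\E N(w)^k\le C(k,C_0)$ for all $|w|\le s_0$.
\end{lemma}

\begin{proof}
Let $U(s)=\sup_{|w|\le s}\E N(w)^k$. If all $|z_l|\le s$, H\"older's inequality gives
\begin{equation}\label{holder}
\int_{\D^k(z)}\rho_k\le\E\prod_lN(z_l)\le U(s).
\end{equation}
Take $|w|\le s$ and $r<1/2$. Cover $\D(w,1)$ by $b\le Cr^{-2}$ disks of radius $r$ centered in it, and let $N_1,\dots,N_b$ be the numbers of points they contain. With $(N)_k=N(N-1)\cdots(N-k+1)$,
\[
N(w)^k\le b^{k-1}\sum_aN_a^k\le k^kb^{k-1}\sum_a\bigl((N_a)_k+1\bigr).
\]
By \eqref{self} and \eqref{holder}, $\E(N_a)_k\le C_0(\pi r^2)^k(2r)^{k(k-1)}(1+U(s+2))$. Therefore
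\[
U(s)\le Cr^{k(k-1)}\bigl(1+U(s+2)\bigr)+Cr^{-2k}.
\]
Since $k\ge2$, we can fix $r$ so small that $U(s)\le\frac12U(s+2)+C$. Iterate this $\lceil k\log_2n\rceil$ times, starting at $s_0$, and use $U\le3n^k$.
\end{proof}

We now assume \eqref{H} and enlarge the ensemble. Fix $k_0\ge2$, put $m=2k_0^2$, and let $1\le k\le k_0$. Let $x_i$ and $a_i$ be the $i$-th rows of $X_n$ and $\sqrt nA_n$, and let $\mu_i$ be the law of $x_i$. Let $\gamma$ be the law of $\sqrt v\,g$. Here $g\in\C^n$ is a standard complex Gaussian vector, and $v$ is independent of $g$ with density $mv^{-m-1}$ on $[1,\infty)$. For $\epsilon\in\{n^{-1},n^{-2}\}$, let $\rho_k^\epsilon$ be the correlation function obtained when each $\mu_i$ is replaced by $\mu_i+\epsilon\gamma$. The new measure on matrices has mass $(1+\epsilon)^n\le3$, and \eqref{KR} applies to it.

Given a frame $V$ and a measure $\mu$ with density $f$ on $\C^n$, define
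\[
\mu[g](t)=\int_{xV=t}g(x)f(x)\,dx,\qquad t\in\C^k.
\]
This is the density of the image of $g\mu$ under $x\mapsto xV$. The inner integral in \eqref{KR} is an iterated integral of this kind, in which row $i$ is taken at
\[
t_i=V_i(Z+T)-a_iV.
\]
Estimates that hold for almost every $t$ are sufficient for us. Indeed, for almost every $V$ all the entries $V_{i1}$ are nonzero. Each affine map $(Z,T)\mapsto t_i$ is then onto $\C^k$, so it pulls null sets back to null sets.

Call $V$ \emph{$\delta$-spread} if, for every unit column vector $\xi\in\C^k$, at least $n/2$ indices $j$ satisfy $|V_j\xi|\ge\delta/\sqrt n$. For such a frame,
\begin{equation}\label{delete}
\text{deleting at most $n/4$ rows leaves a least singular value of at least $\delta/2$.}
\end{equation}

\begin{lemma}\label{bad}
(Negligible frames) For every $R$ there is $\delta>0$ such that, almost everywhere on $\Omega_R^k$, the frames that are not $\delta$-spread contribute at most $e^{-n}|\Delta|^2$ to $\rho_k^\epsilon$.
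\end{lemma}

\begin{proof}
The constants in this proof do not depend on $\delta$.

\textsc{Part 1.} We bound the row integrals. Put $c_j=\|W_j\|^2=1-\|V_j\|^2$, so that $\sum_j(1-c_j)=k$. For almost every $V$ all the $c_j$ are positive. We claim that
\begin{equation}\label{BL}
\mu_i[1]\le(eK)^k.
\end{equation}
This is the complex form of a bound in \cite{RV2,LPP}. To check it, we use the geometric Brascamp--Lieb inequality \cite{Ba}: if the orthogonal projections $\Pi_j$ onto subspaces $E_j$ satisfy $\sum_jc_j\Pi_j=I$, then $\int\prod_j(g_j\circ\Pi_j)^{c_j}\le\prod_j(\int_{E_j}g_j)^{c_j}$ for all $g_j\ge0$. Write $x=tV^*+yW^*$ with $y\in\C^{n-k}$, and take $E_j=\C W_j$. We get
\[
\mu_i[1]\le\prod_j\Bigl(c_j^{-1}\int f_{ij}^{1/c_j}\Bigr)^{c_j}\le\prod_jc_j^{-c_j}K^{1-c_j}\le(eK)^k.
\]

The matrix $V$ with row $j$ deleted has Gram determinant $c_j$. Condition on the $j$-th coordinate $x(j)$ of $x$ and apply \eqref{BL} to the others. This gives
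\begin{equation}\label{coord}
(\mu_i+\epsilon\gamma)\bigl[|x(j)|^{2p}\bigr]\le C/c_j,\qquad p\le k^2+k.
\end{equation}
For the term $\gamma$, in \eqref{BL} as well as in \eqref{coord}, we first condition on $v$ and use $m>k^2+k$.

At most $2k$ indices have $c_j<1/2$. Hence
\[
\|xW\|\le\sum_{c_j<1/2}\sqrt{c_j}\,|x(j)|+\Bigl(\sum_{c_j\ge1/2}|x(j)|^2\Bigr)^{1/2},
\]
and so $\|xW\|^{2k}\le Cn^{k-1}\sum_jc_j|x(j)|^{2k}$. From \eqref{BL} and \eqref{coord} we conclude that
\begin{equation}\label{rows}
(\mu_i+\epsilon\gamma)\bigl[(n+\|xW\|^2)^k\bigr]\le Cn^k,\qquad
(\mu_i+\epsilon\gamma)\bigl[(n+\|x\|^2)^{k^2+k}\bigr]\le n^C\sum_jc_j^{-1}.
\end{equation}

\textsc{Part 2.} We bound the integrand of $dV$ in \eqref{KR}. Let $B=(Y-z_l)W$, with rows $B_i$. By the Cauchy--Binet formula and Hadamard's inequality,
\[
|\det W^*B|^2\le\det B^*B\le\prod_i(1+\|B_i\|^2)\le C^n\prod_i\Bigl(1+\frac{\|a_i\|^2}n\Bigr)(n+\|x_iW\|^2).
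\]
Here $\prod_i(1+\|a_i\|^2/n)\le e^{Kn}$ by \eqref{H}. On the set $YV=V(Z+T)$ we have $\operatorname{tr}TT^*\le\operatorname{tr}YY^*$, and therefore
\[
1\le n^C(1+\operatorname{tr}TT^*)^{-k^2}\sum_i(n+\|x_i\|^2)^{k^2}.
\]
Insert this factor into \eqref{KR}. In each term of the sum, use the second bound of \eqref{rows} for one row and the first bound for all the others. The integral over $T$ converges, and $c_{n,k}\le C^nn^{-nk}$. Thus the integrand of $dV$, including the prefactor, is at most $C^n|\Delta|^2\sum_jc_j^{-1}$.

\textsc{Part 3.} Let $\delta<1/2$, and fix a $\delta$-net of the unit sphere of $\C^k$ with at most $(3/\delta)^{2k}$ points. If $V$ is not $\delta$-spread, there are a point $\xi$ of the net and a set $J$ of $\lceil n/2\rceil$ indices with $\sum_{j\in J}|V_j\xi|^2\le4\delta^2$. Under $dV$ this sum has the law $\mathrm{Beta}(|J|,n-|J|)$, so the event has probability at most $2^n(2\delta)^n$. By a union bound, the frames that are not $\delta$-spread have measure at most $(3/\delta)^{2k}(8\delta)^n$.

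Each $c_j$ has the law $\mathrm{Beta}(n-k,k)$, so $\int c_j^{-2}dV\le C$. By the Cauchy--Schwarz inequality, the contribution of these frames is at most $C^n(3/\delta)^k(8\delta)^{n/2}|\Delta|^2$. It remains to choose $\delta$ small.
\end{proof}

\begin{lemma}\label{match}
(Moment matching) For every integer $m_1$ there are $\sigma\in(0,1)$ and $\Lambda>0$ with the following property. For each entry $x=x_{ij}$ there is a random variable $x'$ with $|x'|\le\Lambda$ such that $x'+\sigma g$ has the same moments as $x$ up to order $m_1$, as a random vector in $\mathbb R^2$. Here $g$ is an independent standard complex Gaussian.
\end{lemma}

\begin{proof}
Fix a norm on the real polynomials on $\mathbb R^2$ of degree at most $m_1$, and let $\|P\|=1$. With probability at least $3/4$ we have $|x|\le2\sqrt{K_2}$. By compactness, the area of the part of this disk where $|P|\le\eta$ tends to zero with $\eta$, uniformly in $P$. Since the density of $x$ is bounded, $\E|P(x)|\ge c$.

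If moreover $P\ge0$ on the closed disk of radius $\Lambda$, and $\Lambda$ is large, then
\[
\E P(x)\ge\E|P(x)|-2\,\E\bigl[|P(x)|\mathbf 1_{|x|>\Lambda}\bigr]\ge c/2.
\]
The linear functional $\mathcal L(P)=\E\,(e^{-\sigma^2\partial\bar\partial}P)(x)$ differs from $\E P(x)$ by at most $C\sigma^2\|P\|$. For small $\sigma$ it is therefore nonnegative on the polynomials that are nonnegative on this closed disk. Also $\mathcal L(1)=1$. By the Hahn--Banach and Riesz theorems, $\mathcal L(P)=\E P(x')$ for a random variable $x'$ with values in the disk. Finally, $\E P(x'+\sigma g)=\mathcal L(e^{\sigma^2\partial\bar\partial}P)=\E P(x)$.
\end{proof}

For a frame $V$, let $S=\{j:\|V_j\|^2\le4k/n\}$. Its complement has at most $n/4$ elements. Let $\mu_i'$ be the product measure obtained from $\mu_i$ by replacing the entries with index in $S$ as in Lemma \ref{match}. The new entries again have uniformly bounded densities and moments. Note that $\mu_i'$ depends on $V$.

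\begin{lemma}\label{row}
(Comparison of one row) Fix $\delta>0$, and let $m_1$ be large enough in terms of $k_0$. For large $n$, every $\delta$-spread $V$ and almost every $t$, all holomorphic polynomials $P$ of degree at most $k$ on $\C^n$ satisfy
\[
\bigl|\mu_i[|P|^2](t)-\mu_i'[|P|^2](t)\bigr|\le n^{-5}\,\gamma[|P|^2](t).
\]
\end{lemma}

\begin{proof}
\textsc{Part 1.} We reduce the claim to monomials. On the set $xV=t$, the polynomial $P$ agrees with
\[
Q(x)=P(tV^*+xWW^*)=\sum_\beta q_\beta x^\beta.
\]
Under $\gamma$ and given $v$, the variable $Q(x)$ is independent of $xV$, and $\E|Q|^2=\sum_\beta|q_\beta|^2\beta!\,v^{|\beta|}\ge\sum_\beta|q_\beta|^2$. Hence, with $p=m+k$,
\begin{equation}\label{lowgamma}
\gamma[|P|^2](t)\ge\sum_\beta|q_\beta|^2\int_1^\infty\frac{e^{-|t|^2/v}}{(\pi v)^k}\frac{m\,dv}{v^{m+1}}\ge c(1+|t|^2)^{-p}\sum_\beta|q_\beta|^2.
\end{equation}
On the same set, $(1+|t|^2)^p|P|^2=(1+|xV|^2)^p|Q|^2$. The right side is a polynomial in $x$ and $\bar x$ of degree at most $\ell=2p+2k$. The absolute values of its coefficients add up to at most $Cn^\ell\sum_\beta|q_\beta|^2$. By \eqref{lowgamma}, it is enough to prove
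\begin{equation}\label{mono}
\bigl\|\mu_i[h]-\mu_i'[h]\bigr\|_{L^\infty}\le n^{-\ell-6}
\end{equation}
for each monomial $h=\prod_jh_j(x(j))$ in $x$ and $\bar x$ of degree at most $\ell$. There are finitely many of these, so the exceptional set of $t$ will not depend on $P$.

The Fourier transform of $\mu_i[h]$ at $\xi\in\C^k$ is $\prod_j\psi_j(V_j\xi)$, where
\[
\psi_j(\eta)=\E\bigl[h_j(x_{ij})e^{\sqrt{-1}\,\Re(x_{ij}\eta)}\bigr].
\]
Define $\psi_j'$ in the same way for $\mu_i'$. For all but at most $\ell$ indices we have $h_j=1$, and then $\psi_j$ and $\psi_j'$ are characteristic functions. The remaining factors are bounded by $C$. We estimate the difference of the two products in $L^1(\C^k)$.

\textsc{Part 2.} Let $|\xi|\le n^{1/4}$. For $j\notin S$ we have $\psi_j=\psi_j'$. For $j\in S$ we have $|V_j\xi|\le Cn^{-1/4}$, and Taylor's formula with the matching moments gives $|\psi_j(\eta)-\psi_j'(\eta)|\le C|\eta|^{m_1-\ell}$. This region thus contributes at most $Cn^{1+k/2-(m_1-\ell)/4}$. We choose $m_1$ so that this is $\mathcal O(n^{-\ell-7})$.

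\textsc{Part 3.} For $|\xi|>n^{1/4}$ we bound the two products separately, by the same argument. First, each characteristic function satisfies
\begin{equation}\label{cf}
|\psi_j(\eta)|\le\exp(-c\min\{|\eta|^2,1\}).
\end{equation}
Indeed, $1-|\psi_j(\eta)|=\E[1-\cos(\Re(x_{ij}\eta)-\phi)]$ for some real $\phi$. Consider the points $x$ of a fixed disk for which $\Re(x\eta)-\phi$ is within $s\min\{|\eta|,1\}$ of $2\pi\mathbb Z$. They form a union of strips of total area at most $Cs$. Choose a disk of probability at least $3/4$, and then $s$ so small that the strips have probability at most $1/4$. This proves \eqref{cf}.

By \eqref{delete} and the Cauchy--Binet formula, we can choose successively two disjoint sets $J_1,J_2$ of $k$ indices, on which $h_j=1$, whose minors satisfy $|\det V_{J_a}|^2\ge cn^{-k}$. The Cauchy--Schwarz inequality and Plancherel's theorem give
\[
\int_{\C^k}\prod_{j\in J_1\cup J_2}|\psi_j(V_j\xi)|\,d\xi\le Cn^k.
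\]
For each $|\xi|>n^{1/4}$, at least $n/4$ of the other indices have $h_j=1$ and $|V_j\xi|\ge\delta n^{-1/4}$. By \eqref{cf}, the product of all the other factors is at most $Ce^{-c\sqrt n}$. This region thus contributes at most $Cn^ke^{-c\sqrt n}$. Fourier inversion now gives \eqref{mono}.
\end{proof}

\begin{lemma}\label{gauss}
(Contribution of spread frames) Fix $\delta>0$. There is $\kappa>0$ such that, for large $n$, the contribution of the $\delta$-spread frames to $\rho_k^\epsilon$ lies almost everywhere between $(1-n^{-1})|\Delta|^2H$ and $(1+n^{-1})|\Delta|^2H$, for some $H\in\mathcal H_k(\kappa)$.
\end{lemma}

\begin{proof}
Fix a $\delta$-spread frame $V$. Adding a vector $y$ to row $i$ of $Y$ adds the rank one matrix $W_i^*(yW)$ to $W^*YW$. Hence each determinant in \eqref{KR} is an affine function of each row. Their product is thus a holomorphic polynomial of degree at most $k$ in each row.

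Since $\epsilon\ge n^{-2}$, Lemma \ref{row} shows that $(\mu_i+\epsilon\gamma)[|P|^2]$ equals $(\mu_i'+\epsilon\gamma)[|P|^2]$ up to a factor between $1-n^{-3}$ and $1+n^{-3}$. Replacing the rows one at a time, we change the inner integral of \eqref{KR} by a factor between $1-n^{-1}$ and $1+n^{-1}$. It remains to compute the new integral.

Let $I_S$ be the coordinate projection onto $S$. Both $\mu_i'$ and $\gamma$ are convolutions of some probability measure with the complex Gaussian law of covariance $\sigma^2I_S$. Put
\[
B=(V^*I_SV)^{-1}V^*I_S,\qquad\kappa=\sigma\delta/2.
\]
Then $BV=I$, and $\|B\|\le2/\delta$ by \eqref{delete}. It follows that $\kappa^2B^*B\le\sigma^2I_S$. Under the new measure we can therefore write $Y=Y_0+\kappa GB$. Here $G$ is an $n\times k$ standard complex Gaussian matrix, independent of $Y_0$, and $Y_0$ is distributed according to a finite measure $\nu_V$.

The constraint $YV=V(Z+T)$ reads $\kappa G=V(Z+T)-Y_0V$. Since $W^*V=0$, it implies
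\[
W^*YW=W^*Y_0(I-VB)W.
\]
This matrix does not depend on $Z$ or $T$. Let $q$ be its characteristic polynomial. For almost every $(Z,T)$, the new inner integral equals
\[
(\pi\kappa^2)^{-nk}\int\exp\Bigl(-\frac{\|Z+T-V^*Y_0V\|_{\mathrm{HS}}^2+\|W^*Y_0V\|_{\mathrm{HS}}^2}{\kappa^2}\Bigr)\prod_{l=1}^k|q(z_l)|^2\,\nu_V(dY_0).
\]
To justify this identity, expand the product of determinants into monomials and compute the density of $x_iV$ row by row. Integration over $T$ leaves $\prod_l|q(z_l)|^2e^{-|z_l-b_l|^2/\kappa^2}$, with $b_l=(V^*Y_0V)_{ll}$, times a positive factor independent of $z$. Integrating over $Y_0$ and over the $\delta$-spread frames gives a function of the form \eqref{class}.
\end{proof}

\noindent\textsc{Proof of Proposition \ref{main} and Theorem \ref{thm1}.}
Apply Lemmas \ref{bad} and \ref{gauss} with $R+2$ in place of $R$, for each $k\le k_0$. On $\Omega_{R+2}^k$ we have $e^{-n}|\Delta|^2\le\omega/n$. Hence, almost everywhere on this set,
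\begin{equation}\label{sandwich}
(1-n^{-1})|\Delta|^2H^\epsilon\le\rho_k^\epsilon\le(1+n^{-1})|\Delta|^2H^\epsilon+\omega/n,
\end{equation}
with $H^\epsilon\in\mathcal H_k(\kappa)$. By Lemma \ref{submean} and the first inequality, every $z\in\Omega_{R+1}^k$ satisfies
\begin{equation}\label{Hbound}
H^\epsilon(z)\prod_{i<j}(1+|z_i-z_j|^2)\le C\int_{\D^k(z)}\rho_k^\epsilon.
\end{equation}
Together with the second inequality in \eqref{sandwich}, this proves \eqref{self} for $\rho_k^\epsilon$ on $\Omega_{R+1}^k$.

Lemma \ref{crowd}, used with $k=k_0$, now bounds the moments of $N(w)$ up to order $k_0$ in the enlarged ensemble, uniformly for $w\in\Omega_R$. By \eqref{holder}, the right side of \eqref{Hbound} is bounded on $\Omega_R^k$. Thus $H^\epsilon$ satisfies \eqref{m1}, and $\rho_k^\epsilon\le C\omega$ almost everywhere on $\Omega_R^k$.

Finally, $\rho_k^\epsilon$ is a polynomial in $\epsilon$ with nonnegative coefficients and constant term $\rho_k$. Therefore
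\[
0\le\rho_k^{1/n^2}-\rho_k\le n^{-1}\rho_k^{1/n}\le C\omega/n.
\]
With \eqref{sandwich}, this gives \eqref{m2} for $H=H^{1/n^2}$. Theorem \ref{thm1} follows from \eqref{m1} and \eqref{m2}.\hfill$\square$

\medskip
We turn to the gaps. For a Borel set $I\subset[0,\infty)$, let $\cN(I)$ be the number of pairs $a<b$ with $|\zeta_a-\zeta_b|\in I$ and with midpoint in $\Omega_R$. Write $\cN_r=\cN([0,r])$.

We shall use the following consequence of Cauchy's estimates. Suppose that
\begin{equation}\label{sos}
F(d)=e^{-L|d|^2}\int|f(d)|^2\,\nu(df),
\end{equation}
where the functions $f$ are entire, and that $F\le C$ on a polydisk centered at $0$. Then $F$ is Lipschitz on the polydisk of half the radius, with a constant that does not depend on $\nu$. To see this, bound $|f|^2+|\nabla f|^2$ on the smaller polydisk by a multiple of the integral of $|f|^2$ over the larger one, and integrate against $\nu$.

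\begin{lemma}\label{pairs}
(Factorial moments) For each $j\ge1$ there are numbers $0\le\theta_{n,j}\le C$ such that, uniformly for $0<r\le1/2$ and $I\subset[0,r]$,
\[
\E(\cN(I))_j=\bigl(\theta_{n,j}+\mathcal O(r+n^{-1})\bigr)\Bigl(n\int_Ix^3dx\Bigr)^j+\mathcal O\bigl(nr^{10}(1+nr^4)^{j-2}\bigr).
\]
The last term is absent when $j=1$.
\end{lemma}

\begin{proof}
Take $H$ from Proposition \ref{main}, with $k=2j$ and with $R+1$ in place of $R$. Substitute $z_{2l-1}=w_l+d_l/2$ and $z_{2l}=w_l-d_l/2$, which has Jacobian one, and put
\[
F_j(d)=n^{-j}\int_{\Omega_R^j}\Bigl|\frac{\Delta(z)}{d_1\cdots d_j}\Bigr|^2H(z)\,dw.
\]
The quotient is a polynomial, so $F_j$ has the form \eqref{sos}. By \eqref{m1} it is bounded on the unit polydisk. Hence $F_j(d)=F_j(0)+\mathcal O(r)$ when all $|d_l|\le r$. By \eqref{m2}, the expected number of ordered $j$-tuples of \emph{disjoint} pairs counted by $\cN(I)$ is
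\[
\Bigl(\frac n2\Bigr)^j\int_{|d_1|,\dots,|d_j|\in I}\bigl(F_j(d)+\mathcal O(n^{-1})\bigr)\prod_l|d_l|^2.
\]
This is the main term, with $\theta_{n,j}=\pi^jF_j(0)$.

Any other $j$-tuple of distinct pairs forms a graph with at most $j-1$ components, one of which has at least three vertices. By Theorem \ref{thm1}, a component with $s$ vertices contributes a factor of at most $Cnr^{2(s-1)+s(s-1)}$. This is $Cnr^4$ for $s=2$, and at most $Cnr^{10}$ for $s\ge3$.
\end{proof}

\begin{lemma}\label{lower}
(Lower bound) If $R\ge6\sqrt{K+K_2}$, then $\theta_{n,1}\ge c$.
\end{lemma}

\begin{proof}
We have $\E\sum_i|\zeta_i|^2\le\E\operatorname{tr}YY^*\le2(K+K_2)n^2$. By Markov's inequality, with probability at least $1/2$, at least $n/2$ of the points lie in $\Omega_{R/2}$. Partition $\Omega_{R/2}$ into at most $n/4$ sets of diameter at most $s=s(R)$. On this event, at least $n/4$ pairs of points lie in a common set. Let $H$ be the function used in Lemma \ref{pairs} for $j=1$. By \eqref{m2}, there is a $d_0$ with $|d_0|\le s$ such that
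\begin{equation}\label{pigeon}
\int_{\Omega_{R/2}}H(w+d_0/2,w-d_0/2)\,dw\ge cn.
\end{equation}
We must transfer this bound to $d_0=0$.

For $k=2$, the integrand in \eqref{class} equals $u(z_1)u(z_2)e^{\Re(\bar\beta(z_1-z_2))}$, where
\[
\beta=\frac{b_1-b_2}{\kappa^2},\qquad u(z)=|q(z)|^2\exp\Bigl(-\frac{|z-(b_1+b_2)/2|^2+|b_1-b_2|^2/4}{\kappa^2}\Bigr).
\]
Apply the Cauchy--Schwarz inequality to \eqref{pigeon}, first in $w$ and then in $(w,q,b)$. We obtain
\begin{equation}\label{CS}
cn\le\int\!\!\int_{\Omega_R}u(w)^2e^{s|\beta|}\,dw\,d\nu\le\bigl(nF_1(0)\bigr)^{1/2}\Bigl(\int\!\!\int_{\Omega_R}u(w)^2e^{2s|\beta|}\,dw\,d\nu\Bigr)^{1/2}.
\end{equation}
To bound the last factor, let $\langle\cdot\rangle$ denote the average over the circle $|d|=4s$. We use the symmetry $d\mapsto-d$, the inequality $\cosh y\ge e^{|y|}/2$, Jensen's inequality, and the subharmonicity of $\log u(z)+|z|^2/\kappa^2$. They give
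\begin{align*}
\bigl\langle u(w+d/2)u(w-d/2)e^{\Re(\bar\beta d)}\bigr\rangle
&\ge\tfrac12\exp\bigl\langle2\log u(w+d/2)+|\Re(\bar\beta d)|\bigr\rangle\\
&\ge\tfrac12e^{-8s^2/\kappa^2}u(w)^2e^{8s|\beta|/\pi}.
\end{align*}
Since $8/\pi>2$, the last double integral in \eqref{CS} is at most $C\int_{\Omega_R}\langle H(w+d/2,w-d/2)\rangle\,dw$. By \eqref{m1} this is at most $Cn$. Hence $F_1(0)\ge c$.
\end{proof}

\noindent\textsc{Proof of Theorem \ref{thm2}.}
Put $r=xn^{-1/4}$, so that the event in the theorem is $\{\cN_r\ge1\}$. Lemmas \ref{pairs} and \ref{lower} give $cx^4\le\E\cN_r\le Cx^4$ and $\E\cN_r^2\le Cx^4$ for $0<x\le1$. The theorem follows from
\[
\frac{(\E\cN_r)^2}{\E\cN_r^2}\le\Pb(\cN_r\ge1)\le\E\cN_r.\qquad\square
\]

\section{Proofs for the Ginibre Bulk Statistics Case}
\noindent\textsc{Proof of Theorem \ref{thm3}.}
For part 1, apply Proposition \ref{main} with $R>|u|$. The functions $z\mapsto H(\sqrt nu+z_1,\dots,\sqrt nu+z_k)$ have the form \eqref{sos}, and they are uniformly bounded on compact sets. They are therefore equicontinuous. By \eqref{m2} and \eqref{U}, their only possible limit is $\rho_k^{[\varphi(u)]}/|\Delta|^2$. The Arzel\`a--Ascoli theorem and \eqref{m2} finish the proof of part 1. In particular, $\varphi$ is essentially bounded on compact sets.

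For part 2 we identify the limits of the numbers $\theta_{n,j}$. Fix $0<r\le1/2$. In the Ginibre process of intensity $\alpha$, the mean number per unit area of pairs at distance at most $r$ is
\[
p_r(\alpha)=\frac{\alpha^2}2\int_{|z|\le r}\bigl(1-e^{-\pi\alpha|z|^2}\bigr)dz=\frac{\pi^2\alpha^3r^4}4+\mathcal O(\alpha^4r^6).
\]
We claim that
\begin{equation}\label{LLN}
\frac{\cN_r}n\longrightarrow\int_{\D(0,R)}p_r(\varphi(u))\,du\qquad\text{in }L^j,\text{ for every }j.
\end{equation}
Fix $\ell\ge1$. Let $Q_n(u)$ be the number of pairs counted by $\cN_r$ with midpoint in $\D(\sqrt nu,\ell)$, divided by $\pi\ell^2$. Then $\cN_r/n=\int Q_n(u)\,du$, and $Q_n$ vanishes for $|u|>R+\ell/\sqrt n$. By Theorem \ref{thm1} and Minkowski's inequality, every moment of $Q_n(u)$ is bounded for large $n$, uniformly in $u$ and $\ell$. So it is enough to prove \eqref{LLN} in $L^1$. We treat two regions separately.

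\textsc{(1) The region $\varphi>0$.} The first two moments of $Q_n(u)$ are sums of integrals of $\rho_2,\rho_3,\rho_4$ over bounded neighborhoods of $\sqrt nu$. By part 1, for almost every $u\in\D(0,R)$ in this region, $\E(Q_n(u)-p_r(\varphi(u)))^2$ converges to the variance of the same statistic in the Ginibre process. That variance tends to zero as $\ell\to\infty$, because the Ginibre kernel has Gaussian decay. By dominated convergence,
\[
\lim_{\ell\to\infty}\limsup_{n\to\infty}\int_{\D(0,R)\cap\{\varphi>0\}}\E\bigl|Q_n(u)-p_r(\varphi(u))\bigr|\,du=0.
\]

\textsc{(2) The region $\varphi=0$.} Let $N_u$ be the number of points in $\D(\sqrt nu,\ell+1)$. Then $\int_\C\E N_u\,du=\pi(\ell+1)^2$. Almost everywhere on $\{\varphi>0\}$ we have $\E N_u\to\pi(\ell+1)^2\varphi(u)$. Since $\int\varphi=1$, Fatou's lemma shows that $\int_{\{\varphi=0\}}\E N_u\,du\to0$. For $|u|\le R+1$, Theorem \ref{thm1} gives
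\[
\E Q_n(u)\le\E N_u^2\le(\E N_u^3)^{1/2}(\E N_u)^{1/2}\le C_\ell(\E N_u)^{1/2}.
\]
This region thus contributes nothing in the limit, and \eqref{LLN} follows.

By \eqref{LLN}, $n^{-j}\E(\cN_r)_j$ converges to $(\theta+\mathcal O(r^2))^j(r^4/4)^j$. Comparing this with Lemma \ref{pairs} gives $\limsup_n|\theta_{n,j}-\theta^j|\le Cr$. As $r$ is arbitrary, $\theta_{n,j}\to\theta^j$.

Now let $I\subset[0,\infty)$ be a bounded Borel set, and apply Lemma \ref{pairs} to $n^{-1/4}I$. We get
\[
\E\bigl(\cN(n^{-1/4}I)\bigr)_j\longrightarrow\Bigl(\theta\int_Ix^3dx\Bigr)^j\qquad\text{for every }j\ge1.
\]
So the number of points $n^{3/4}t_k^{(n)}$ in $I$ converges to a Poisson variable with mean $\theta\int_Ix^3dx$. Since this holds for every bounded Borel set and the intensity has no atoms, the point processes converge, by Kallenberg's criterion (see Proposition 2.1 of \cite{BB}).\hfill$\square$

\medskip
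\noindent\textsc{Proof of Corollary \ref{cor2}.}
For these matrices, Theorem 2.2 of \cite{MO} states that \eqref{U} holds at every $|u|<1$, with $\varphi$ the uniform density on the unit disk. Take $R=3$, so that $\theta=1$. Since $\|X_n\|/\sqrt n\to2$ in probability \cite{BS}, all the eigenvalues lie in $\D(0,3)$ with probability tending to one. The fourth powers of the normalized gaps therefore converge to a Poisson process of rate one. Its $k$-th point has the law $\mathrm{Gamma}(k)$, which gives the stated density.\hfill$\square$

\section{Proof for the Smooth Density Case}
We prove Theorem \ref{thm4}. After multiplying $Y$ by $\sqrt L$, we may assume $L=1$. Condition \eqref{S} is invariant under translation, so $\log p(Y)+\operatorname{tr}YY^*$ is plurisubharmonic, whatever $A_n$ is. In \eqref{KR}, write
\[
Y=V(Z+T)V^*+Y_1W^*,\qquad Y_1\in\C^{n\times(n-k)}.
\]
For fixed $V$, $T$ and $Y_1$, the matrix $W^*YW$ does not depend on $z$, and $\operatorname{tr}YY^*$ equals $|z|^2$ plus a constant. The integrand therefore satisfies the hypothesis of Lemma \ref{submean}. It follows that
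\begin{equation}\label{smooth}
\rho_k(z)\le C_k\,\omega(z)\int_{\D^k(z)}\rho_k\qquad\text{almost everywhere on }\C^k.
\end{equation}
Lemma \ref{crowd} now bounds every moment of $N(w)$, uniformly in $w$, $n$ and $A_n$. Then \eqref{holder} and \eqref{smooth} give $\rho_k\le C_k\omega$.

The spectrum may be spread over an arbitrarily large area, so the gap needs one more step. Let $\mathcal P_r$ be the number of ordered pairs $a\ne b$ with $|\zeta_a-\zeta_b|\le r$. Integrating \eqref{smooth} with $k=2$ gives
\begin{equation}\label{Pr}
\E\mathcal P_r\le Cr^4\,\E\mathcal P_3,\qquad0<r\le1.
\end{equation}
Tile the plane by squares of diameter $r$, and let $N_a$ be the numbers of points they contain. Each square is within distance $3$ of at most $Cr^{-2}$ squares. Hence
\[
\mathcal P_3\le Cr^{-2}\sum_aN_a^2\le Cr^{-2}(\mathcal P_r+n).
\]
With \eqref{Pr}, this gives $\E\mathcal P_3\le Cr^2\E\mathcal P_3+Cr^{-2}n$. Taking $r$ to be a small absolute constant, we find $\E\mathcal P_3\le Cn$. By \eqref{Pr}, the probability of a pair at distance at most $r$ is at most $Cnr^4$ for $r\le1$, and this bound is trivial for $r>1$. Undoing the scaling and taking $r=xn^{-1/4}$ completes the proof.\hfill$\square$

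\section{Conclusion}
For independent complex entries, bounded densities and moments are enough to give a bounded eigenvalue density and level repulsion of Ginibre strength, on compact sets and at all small scales. They also fix the lower tail of the smallest gap at the scale $n^{-3/4}$, up to constants. The full Poisson limit then follows from weak bulk universality, with no separate analysis of the edge or of correlations between distant points.

Three questions remain. We have not proved the Poisson limit from \eqref{H} alone. Without smoothness, our constants depend on the size of $A_n$, because large deterministic parts allow localized invariant subspaces, which Lemma \ref{bad} no longer excludes. Finally, real and discrete entries are not covered.

\end{document}
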